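# The Exact Growth Rate of Statistical Arbitrage with a Large Unknown Symmetric Mean-Reversion Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how fast a market-neutral trader can grow wealth when the co-integrating portfolios have to be learned while trading. The cumulative returns of $n$ neutral eigenportfolios follow an Ornstein-Uhlenbeck process with known covariance, started at its known equilibrium. Its mean-reversion matrix is unknown and symmetric, with bounded non-negative eigenvalues and any rank. Trading is continuous and frictionless. For horizons proportional to $n$, we find the minimax log-wealth at order $n^2$ from a single scalar equation, for every limiting distribution of the eigenvalues. One explicit strategy, built from the covariance matrix of the cumulative returns, attains this value without knowing the matrix or the horizon. When a fraction $\varepsilon$ of the directions revert at speed $\delta$ and the rest are random walks, letting $n\to\infty$ and then $\varepsilon\to0$ reveals a sharp learning time of $4n/\delta$.

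**AMS Subject Codes:** 60B20, 62M10, 91G10.

## 1 Introduction

A statistical arbitrageur holds portfolios whose values revert to a mean, buying them when they are low and selling them when they are high. These portfolios, called spreads, must be found in the same price history on which they are traded. With hundreds of stocks this is difficult, because many combinations of random walks also appear to revert.

Li and Papanicolaou (2019) solve the control problem with known parameters for the factor model of Avellaneda and Lee (2010). Their backtests show that performance is sensitive to estimation and to the length of the training window. Their model attaches one spread to each stock, and they point out that estimation is harder when the spreads may be arbitrary combinations of stocks. We ask how much the best possible trader earns in that harder situation, and by which strategy.

We remove the leading eigenportfolios as factors and let $Z_t\in\mathbb R^n$ be the cumulative returns of the remaining ones, scaled to unit volatility. The model is $dZ_t=-AZ_t\,dt+dB_t$ with $Z_0=0$ and $A$ symmetric. The eigenvalues of $A$ are the mean-reversion speeds. They are bounded and non-negative, and their empirical distribution tends to a law $\nu$. Over the horizon $T=n\tau$, a trader who knows $A$ earns expected log-wealth $\frac14n^2\tau\int\delta\,\nu(d\delta)+o(n^2)$.

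The contribution of this article is the corresponding formula for a trader who does not know $A$. For real $\lambda$, let $\zeta=p+iq$ be the solution with $q>0$ of
$$
\frac{\tau}{2\zeta}+\int\frac{\nu(d\delta)}{\delta^2-\zeta^2}=\lambda ,
$$
and put $\zeta=0$ if there is none. With $Hq(\lambda)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{q(y)}{y-\lambda}dy$, define
$$
g(\tau)=\frac1{2\pi}\int(p-Hq)^2\,q\,d\lambda,\qquad F(\tau)=\int_0^\tau g(\sigma)\,d\sigma .
$$
We prove that the minimax expected log-wealth is $n^2F(\tau)+o(n^2)$, the minimum being over the eigenvectors of $A$. If these are uniformly random, no strategy does better, even one that is told the speeds (Theorem 3.1). One strategy, which is told nothing about $A$, achieves $n^{-2}\log W_T\to F(\tau)$ in $L^1$ for every $\nu$, every $\tau$ and every choice of eigenvectors (Theorem 3.2).

This strategy performs a second principal component analysis, on the levels $Z_t$. Each resulting eigenportfolio is traded as a spread. The optimal speed to assign to it is $p-Hq$, evaluated at its eigenvalue, and this function can be approximated from the data by quadratic optimisation.

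The formula also says how long learning takes. Suppose a fraction $\varepsilon$ of the speeds equal $\delta$ and the rest are zero. As $n\to\infty$ and then $\varepsilon\to0$, the attainable share of the informed trader's growth rate at time $t$ is
$$
0\quad\text{if }\ t\le \frac{4n}{\delta},\qquad\qquad\Big(\frac{\delta t-4n}{\delta t-2n}\Big)^2\quad\text{if }\ t>\frac{4n}{\delta}.
$$

### 1.1 Overview of Related Work

The dependence of statistical arbitrage on estimation windows is documented by Yeo and Papanicolaou (2017) and Li and Papanicolaou (2019). Growth lost through learning is related to information by Barron and Cover (1988), and is analysed for fund models by Kardaras, Koo and Ruf (2022). Da, Nagel and Xiu (2024) find the best feasible Sharpe ratio with many unknown alphas. Chen, Kelly and Malamud (2025) bound the learning gap in high-dimensional prediction, and Bonacorsi (2026) studies the time needed to certify a decaying signal.

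Co-integration tests with dimension proportional to sample length are analysed by Onatski and Wang (2018) and Bykhovskaya and Gorin (2022). Vu, Lokhov and Vuffray (2025) give recovery guarantees for stable symmetric linear systems. Baron, Valigi and Rogers (2026) clean lagged covariance matrices built from independent samples and apply this to Ornstein-Uhlenbeck (OU) estimation. These works do not determine the optimal wealth, and to our knowledge the formula for $F$ is new.

The closest work in method concerns nonlinear shrinkage (Ledoit and Péché, 2011; Bun et al., 2016) and its connection with Bayesian matrix denoising (Maillard et al., 2022; Pourkamali, Barbier and Macris, 2024). That connection goes through the spherical integrals of Matytsin (1994) and Guionnet and Zeitouni (2002). We borrow from it the reading of a posterior mean as the gradient of a spherical integral. The additional difficulty here is that the shrunken matrix acts on the current value of the very path from which it was estimated.

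Gram matrices with a variance profile are treated by Hachem, Loubaton and Najim (2007). Our profile is the real analogue of that of Borodin and Péché (2008), and our scalar equation has the form of the saddle-point equation for their kernel. Our strategy uses three known devices:

- the Itô identity for gradient portfolios, as in Kardaras and Robertson (2021);
- a quadratic criterion akin to score matching (Hyvärinen, 2005);
- the splitting of wealth among strategies (Cover, 1991).

The learning time is a transition of the type found by Baik, Ben Arous and Péché (2005).

### 1.2 Structure of This Article

Section 2 contains the model and its spectral analysis. Section 2.1 defines the market, Section 2.2 studies the scalar equation, and Sections 2.3 and 2.4 derive the limits of the observed spectral quantities. The optimisation comes in Section 3, with the upper bound in Section 3.1, the optimal portfolio in Section 3.2 and the learning time in Section 3.3. Section 4 concludes.

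## 2 Model Construction and Spectral Analysis

This section sets up the market and computes the limits on which the optimisation rests. We use Gaussian concentration, the Gaussian Poincaré inequality, and the boundedness and antisymmetry of the Hilbert transform $H$ on $L^r$, $1<r<\infty$. The unit mass at $x$ is $\mathsf D_x$, the open upper half-plane is $\mathbb C^+$, and $dO$ is Haar measure on the orthogonal group. The letter $K$ denotes constants that do not depend on $n$.

### 2.1 Model with Unknown Co-Integration

Consider $d$ stocks with a constant non-singular instantaneous covariance matrix. Their $d$ eigenportfolios have uncorrelated returns, which we scale to unit variance. The first $m$ are the factors. A portfolio is market neutral, meaning that all its factor loadings vanish, exactly when it is a combination of the other $n=d-m$. Let $Z_t$ be the vector of cumulative excess returns of these $n$ portfolios, and suppose that
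$$
dZ_t=-AZ_t\,dt+dB_t,\qquad Z_0=0, \tag{2.1}
$$
where $B$ is a standard Brownian motion. The factors are independent of $B$, and their law does not depend on $A$. We write $\mathbb P_A$ for the resulting probability.

The following assumption is in force throughout.

**Assumption 2.1.** *The matrix $A=A_n$ is symmetric, with eigenvalues $\delta_1,\dots,\delta_n$ in a fixed interval $[0,\bar\delta]$, $\bar\delta>0$. As $n\to\infty$, $\frac1n\sum_i\mathsf D_{\delta_i}\to\nu$ weakly. The horizon is $T=n\tau$ with $\tau>0$ fixed.*

In an eigenbasis of $A$, the coordinates of $Z$ are independent OU spreads, or Brownian motions where $\delta_i=0$. The covariance of returns says nothing about this basis.

A *strategy* is a process $\boldsymbol\pi_t\in\mathbb R^n$, progressively measurable with respect to $Z$ and the factors, with $\int_0^T|\boldsymbol\pi_t|^2dt<\infty$ almost surely. Its discounted wealth satisfies $dW_t=W_t\,\boldsymbol\pi_t^\top dZ_t$ with $W_0=1$. If $A$ is known, the growth-optimal strategy is $-AZ_t$, and it gives $\mathbb E\log W_T=\frac T4\operatorname{tr}A+O(n)$.

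Define the *level covariance matrix*
$$
C_t=\frac1n\int_0^tZ_sZ_s^\top ds .
$$
Girsanov's theorem and Itô's formula give
$$
\frac{d\mathbb P_A}{d\mathbb P_0}=\exp\Big(\frac T2\operatorname{tr}A-\frac12Z_T^\top AZ_T-\frac n2\operatorname{tr}(A^2C_T)\Big). \tag{2.2}
$$
Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $C_t$. For $x>0$ we put
$$
\rho^n_t=\frac1n\sum_i\mathsf D_{\lambda_i},\qquad \mu^n_t=\frac1n\sum_i(u_i^\top Z_t)^2\,\mathsf D_{\lambda_i},\qquad M_t(x)=\int\frac{\mu^n_t(d\lambda)}{x+\lambda}=\frac1nZ_t^\top(x+C_t)^{-1}Z_t .
$$

### 2.2 Spectral Equation

For $\zeta\in\mathbb C^+$ let
$$
\Lambda(\zeta)=\frac\tau{2\zeta}+\int\frac{\nu(d\delta)}{\delta^2-\zeta^2}.
$$
We call $\nu$ *simple* if $\nu=\sum_{j=1}^J\nu_j\mathsf D_{d_j}$ with distinct $d_j\in(0,\bar\delta]$ and $\nu_j>0$. Simple laws are weakly dense among the laws on $[0,\bar\delta]$.

**Proposition 2.1.** *For real $\lambda$, the equation $\Lambda(\zeta)=\lambda$ has at most one root $\zeta=p+iq$ in $\mathbb C^+$, counted with multiplicity. Such a root has $p>0$ and satisfies*
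$$
\frac{\tau}{4p|\zeta|^2}=\int\frac{\nu(d\delta)}{|\delta^2-\zeta^2|^2},\qquad \lambda=\frac\tau{4p}+\int\frac{\delta^2\,\nu(d\delta)}{|\delta^2-\zeta^2|^2},\qquad q\le\lambda^{-1/2}. \tag{2.3}
$$
*Put $\zeta=0$ when there is no root. Uniformly in $\nu$, and in $\tau$ in compact subsets of $(0,\infty)$,*
$$
\zeta=0\ \text{ for }\lambda<1/K,\qquad |\zeta|\le K\lambda^{-1/2}\ \text{ and }\ pq\le K\lambda^{-7/6}\ \text{ for }\lambda>0. \tag{2.4}
$$
*Every polynomial in $(p,q)$ that is divisible by $q$ is continuous in $(\tau,\nu,\lambda)$.*

*Proof.* The two identities in (2.3) are the imaginary parts of $\Lambda=\lambda$ and of $\zeta^2\Lambda=\zeta^2\lambda$. The first forces $p>0$. The imaginary part of $\zeta\Lambda=\zeta\lambda$ gives
$$
\lambda=\tfrac12\int\big(|\delta-\zeta|^{-2}+|\delta+\zeta|^{-2}\big)\nu(d\delta)\in(0,q^{-2}].
$$

If $\nu$ is simple and $\lambda>0$, then $\Lambda-\lambda$ is rational with $2J+1$ zeros. Its residues are positive at $0$ and at each $-d_j$, and negative at each $d_j$. A real zero lies between any two consecutive poles whose residues have the same sign. This accounts for $2J-1$ zeros and leaves at most one conjugate pair. Hurwitz's theorem extends uniqueness to every $\nu$.

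If $|\zeta|\ge2\bar\delta$, then $|\delta^2-\zeta^2|\ge\frac34|\zeta|^2$, so the first identity yields
$$
|\zeta|\le\max(2\bar\delta,\,8/\tau). \tag{2.5}
$$
The second identity then gives $\lambda\ge\tau/(4p)\ge1/K$. By Cauchy-Schwarz and the first identity, $\lambda\le\tau/(2p)+\sqrt\tau/(2p^{3/2})$. Hence $p\le K\lambda^{-2/3}$, and (2.4) follows.

Finally, let $(\tau,\nu,\lambda)$ converge. If the limiting equation has a root, the roots converge to it by Hurwitz's theorem. If it has none, then (2.5) forces $q\to0$. ∎

We define four functions of $\lambda$, with a subscript $\tau$ when needed:
$$
\rho=\frac{2pq}\pi,\qquad\mu=\frac q\pi,\qquad\xi=p-Hq,\qquad\eta=p^2-q^2-H(2pq).
$$
We also set
$$
g(\tau)=\frac12\int\xi^2\mu\,d\lambda,\qquad \bar M_\tau(x)=\int\frac{\mu\,d\lambda}{x+\lambda},\qquad\Psi_k(z)=\frac1\pi\int\frac{\operatorname{Im}\zeta^k}{\lambda-z}\,d\lambda\quad(1\le k\le4).
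$$
By Proposition 2.1 and dominated convergence, $q\in L^3$, $pq\in L^1\cap L^{3/2}$ and $p^2q\in L^1$ depend continuously on $(\tau,\nu)$. The same is therefore true of $g$, $\bar M$ and $\Psi_k$. The bound on $q$ gives $\bar M_\tau(x)\le x^{-1/2}$.

**Proposition 2.2.** *If $\nu$ is simple and $z\in\mathbb C^+$, then $\Lambda(\zeta)=z$ has exactly $J$ roots $\zeta_j(z)$ in $\mathbb C^+$, and*
$$
\Psi_k(z)=\sum_{j=1}^J\big(\zeta_j(z)^k-d_j^k\big). \tag{2.6}
$$
*For every $\nu$, the function $\rho$ is a probability density. For $x,y>0$ and $0<\tau_0<\tau_1$,*
$$
\int\log\frac{x+\lambda}{y+\lambda}\,(\rho_{\tau_1}-\rho_{\tau_0})\,d\lambda=\int_{\tau_0}^{\tau_1}\big(\bar M_\sigma(x)-\bar M_\sigma(y)\big)d\sigma, \tag{2.7}
$$
$$
g(\tau)=\frac12\int\delta\,\nu(d\delta)-\frac12\int\eta\mu\,d\lambda, \tag{2.8}
$$
$$
\int\frac{\xi\mu}{x+\lambda}\,d\lambda=\frac12\int\frac{\rho}{x+\lambda}\,d\lambda-\frac12\bar M_\tau(x)^2. \tag{2.9}
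$$

*Proof.* By continuity we may take $\nu$ simple. For $z\in\mathbb C^+$ none of the $2J+1$ roots is real, so the number of roots in $\mathbb C^+$ is constant. For large $|z|$ there is one root near each pole. By the signs of the residues, the roots in $\mathbb C^+$ are
$$
\zeta_j(z)=d_j-\frac{\nu_j}{2d_jz}+O(z^{-2}),\qquad j=1,\dots,J.
$$
The proof of (2.5) needs only $\operatorname{Im}\Lambda\ge0$, so these roots are bounded on $\mathbb C^+$.

The right side of (2.6) is therefore analytic, bounded and $O(1/|z|)$. It lies in the Hardy space $H^2$, so it is the Cauchy integral of its boundary imaginary part. As $z\to\lambda\in\mathbb R$, exactly one root tends to $\zeta(\lambda)$ if $q(\lambda)>0$, and all other roots approach the real line. The boundary imaginary part is thus $\operatorname{Im}\zeta^k$, which proves (2.6). Comparing coefficients of $1/z$ for $k=2,3$ gives
$$
\int\rho\,d\lambda=1,\qquad\frac1\pi\int\operatorname{Im}\zeta^3\,d\lambda=\frac32\int\delta\,\nu(d\delta). \tag{2.10}
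$$

For large $z$, implicit differentiation gives $\partial_\tau\zeta_j^2=-1/\Lambda'(\zeta_j)=-\partial_z\zeta_j$. Hence $\partial_\tau\Psi_2=-\partial_z\Psi_1$. We integrate in $\tau$, continue analytically to negative $z$, and integrate from $z=-y$ to $z=-x$. The result is (2.7).

The function $(Hq+iq)^3$ lies in the Hardy space $H^1$ and so has integral zero. Thus $\int q(Hq)^2=\frac13\int q^3$. Also $\int q\,H(2pq)=-\int2pq\,Hq$. Consequently
$$
\int(\xi^2+\eta)\,q\,d\lambda=\int\Big(2p^2q-\frac23q^3\Big)d\lambda=\frac23\int\operatorname{Im}\zeta^3\,d\lambda,
$$
and (2.10) gives (2.8).

For $f=1/(x+\lambda)$, partial fractions give $H(fq)=f\cdot(Hq-\bar M_\tau(x))$. Antisymmetry of $H$ then yields $\int f\mu\,Hq=\frac12\bar M_\tau(x)^2$. Since $p\mu=\rho/2$, this is (2.9). ∎

### 2.3 Eigenvalues of the Level Covariance Matrix

Averaging the last factor of (2.2) over the eigenvectors of $A$ leads to
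$$
\Phi(C)=\log\int\exp\Big(-\frac n2\operatorname{tr}(OA^2O^\top C)\Big)dO .
$$
The matrix $-\frac2n\nabla\Phi(C)$ is a weighted average of the matrices $OA^2O^\top$, so it lies between $0$ and $\bar\delta^2I$. Moreover, $\Phi$ is a smooth, convex and symmetric function of the eigenvalues of $C$, so its partial derivatives are ordered in the same way as the eigenvalues. We can therefore write
$$
-\tfrac2n\nabla\Phi(C_t)=e_t(C_t)
$$
for a random *non-increasing* function $e_t:[0,\infty)\to[0,\bar\delta^2]$.

**Proposition 2.3.** *Under $\mathbb P_A$, weakly in probability,*
$$
\rho^n_T\to\rho_\tau\,d\lambda,\qquad e_T\,\rho^n_T\to\eta_\tau\rho_\tau\,d\lambda .
$$
*In particular, $0\le\eta\le\bar\delta^2$ almost everywhere on $\{q>0\}$, and $\int\eta\rho\,d\lambda=\int\delta^2\nu(d\delta)$. Furthermore,*
$$
\int\lambda\,\eta\rho\,d\lambda\le\frac\tau2\int\delta\,\nu(d\delta). \tag{2.11}
$$

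*Proof. Step 1: change of measure.* Under $\mathbb P_0$, the Karhunen-Loève coefficients of each coordinate of $Z$ have variances $\omega_k^{-2}$, where $\omega_k=\pi(k-\frac12)/T$. Since $\prod_k(1+\delta^2/\omega_k^2)=\cosh\delta T$, the formula
$$
d\tilde{\mathbb P}_A=\prod_i(\cosh\delta_iT)^{1/2}\,e^{-\frac n2\operatorname{tr}(A^2C_T)}\,d\mathbb P_0
$$
defines a probability. By (2.2),
$$
\mathbb P_A\le2^{n/2}\,\tilde{\mathbb P}_A. \tag{2.12}
$$
Under $\tilde{\mathbb P}_A$, in an eigenbasis of $A$, we have $C_T=YY^\top$. Here $Y$ is an $n\times\infty$ matrix with independent centred Gaussian entries of variances $1/(n(\delta_i^2+\omega_k^2))$.

*Step 2: concentration.* Fix $z\in\mathbb C^+$. Put $G=(YY^\top-z)^{-1}$, and $f_D=\frac1n\operatorname{tr}(DG)$ for deterministic $D$ of bounded norm. The operator norms of $G$, $GY$ and $Y^\top GY$ are bounded in terms of $z$ alone.

Differentiation shows that $f_D$ is $Kn^{-1/2}$-Lipschitz in $Y$ for the Hilbert-Schmidt norm. Deleting the columns with $\omega_k\le\epsilon$ changes $G$ by a matrix of rank at most $\epsilon T+1$, and so changes $f_D$ by at most $K(\epsilon+1/n)$. After this deletion, $f_D$ is a $K/(\epsilon n)$-Lipschitz function of the standardised entries. Hence for each $a>0$ there is $c>0$ such that, for large $n$,
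$$
\tilde{\mathbb P}_A\big(|f_D-\tilde{\mathbb E}f_D|>a\big)\le4e^{-cn^2}. \tag{2.13}
$$

*Step 3: simple laws.* We claim that
$$
\tilde{\mathbb E}f_I\to\Psi_2(z),\qquad\tilde{\mathbb E}f_{A^2}\to\tfrac12\big(\Psi_4(z)-\Psi_2(z)^2\big). \tag{2.14}
$$
Suppose first that $\nu$ is simple and that every $\delta_i$ is one of its atoms. By Vitali's theorem it suffices to treat large $\operatorname{Im}z$.

Let $y_k$ be the columns of $Y$, and put $\varphi_k=1-y_k^\top Gy_k$ and $G_j=\frac1n\sum_{i:\delta_i=d_j}G_{ii}$. Gaussian integration by parts gives
$$
\tilde{\mathbb E}\big[Y_{ik}(Gy_k)_i\big]=\frac{\tilde{\mathbb E}\big[G_{ii}\varphi_k-(Gy_k)_i^2\big]}{n(\delta_i^2+\omega_k^2)} .
$$
We sum this first over $i$, and then instead over $k$ and over the $i$ with $\delta_i=d_j$. Using $GYY^\top=I+zG$ and $\|GY\|_{HS}^2\le Kn$, we obtain
$$
1-\tilde{\mathbb E}\varphi_k=\sum_j\frac{\tilde{\mathbb E}[G_j\varphi_k]}{d_j^2+\omega_k^2}+O(1/n),\qquad \nu_j+z\,\tilde{\mathbb E}G_j=\frac1n\sum_k\frac{\tilde{\mathbb E}[G_j\varphi_k]}{d_j^2+\omega_k^2}+o(1),
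$$
where the first error is uniform in $k$.

By (2.13), any subsequence has a further subsequence along which each $G_j$ converges in $L^1$ to a constant $\bar G_j$, with $|\bar G_j|\le1/\operatorname{Im}z$. For $w\notin(-\infty,0]$, define $U$ from the rational function $V$ by
$$
V(w)=1+\sum_j\frac{\bar G_j}{d_j^2-w},\qquad U(w)=-z+\frac\tau\pi\int_0^\infty\frac{d\omega}{(w+\omega^2)V(-\omega^2)} .
$$
The function $V$ is close to $1$ on $(-\infty,0]$. The first relation gives $\tilde{\mathbb E}\varphi_k=1/V(-\omega_k^2)+o(1)$ uniformly in $k$. The second then gives $\bar G_jU(d_j^2)=\nu_j$.

Now
$$
\frac{V(w)-V(-\omega^2)}{w+\omega^2}=\sum_j\frac{\bar G_j}{(d_j^2-w)(d_j^2+\omega^2)},\qquad\frac\tau\pi\int_0^\infty\frac{d\omega}{w+\omega^2}=\frac\tau{2\sqrt w}.
$$
These yield the factorisation
$$
U(w)V(w)=\frac\tau{2\sqrt w}-z+\sum_j\frac{\bar G_jU(d_j^2)}{d_j^2-w}=\Lambda(\sqrt w)-z .
$$
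The $\bar G_j$ are small and non-zero, so $V$ has one zero near each $d_j^2$. By the factorisation, this zero is $\zeta_j(z)^2$. Therefore
$$
V(w)=\prod_j\frac{w-\zeta_j(z)^2}{w-d_j^2}.
$$
Expanding at $w=\infty$ and using (2.6), we find $\sum_j\bar G_j=\Psi_2$ and $\sum_jd_j^2\bar G_j=\frac12(\Psi_4-\Psi_2^2)$. This is (2.14).

*Step 4: general laws.* Given $\epsilon\in(0,1)$, choose speeds $\delta_i'$ as in Step 3 with $\frac1n\sum_i(\delta_i-\delta_i')^2\le\epsilon^5$ for large $n$. Build $Y'$ from the same standardised entries as $Y$. On the columns with $\omega_k>\epsilon$,
$$
\tilde{\mathbb E}\|Y-Y'\|_{HS}^2\le\epsilon^5\sum_{\omega_k>\epsilon}\omega_k^{-4}\le Kn\epsilon^2 .
$$
By Step 2, the left sides of (2.14) change by at most $K\epsilon$ for large $n$. The right sides are continuous in $\nu$, so (2.14) holds in general.

*Step 5: conditioning.* Draw $O$ from Haar measure and then $Z$ from $\tilde{\mathbb P}_{OAO^\top}$. Bayes' formula gives
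$$
\frac1n\operatorname{tr}\big(e_T(C_T)G\big)=\mathbb E\Big[\frac1n\operatorname{tr}(OA^2O^\top G)\,\Big|\,Z\Big].
$$
The variable inside the expectation is bounded and has the law of $f_{A^2}$. By (2.13) and Markov's inequality, the left side is within $Ka$ of $\tilde{\mathbb E}f_{A^2}$, except with probability $4e^{-cn^2}/a$.

The left side is invariant under rotations of $Z$, so the same bound holds under $\tilde{\mathbb P}_A$. By (2.12), both this bound and (2.13) give convergence in $\mathbb P_A$-probability. The Stieltjes transforms of $\rho_T^n$ and $e_T\rho_T^n$ therefore converge to the limits in (2.14).

The first limit is the transform of the probability density $\rho$. Since $e_T\le\bar\delta^2$, the second family is tight, and its limit is at most $\bar\delta^2\rho\,d\lambda$. By Stieltjes inversion its density is
$$
\frac1{2\pi}\operatorname{Im}\big[\zeta^4-(H(2pq)+2ipq)^2\big]=\eta\rho .
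$$
Its mass is $\lim\frac1n\operatorname{tr}A^2$. Finally, the same conditioning gives
$$
\tilde{\mathbb E}\int\lambda\,e_T\,d\rho_T^n=\frac1{n^2}\sum_{i,k}\frac{\delta_i^2}{\delta_i^2+\omega_k^2}=\frac\tau{2n}\sum_i\delta_i\tanh(\delta_iT),
$$
and Fatou's lemma proves (2.11). ∎

Together with (2.8), this shows that $0\le g\le\frac12\int\delta\,\nu(d\delta)$. Hence $F(\tau)=\int_0^\tau g(\sigma)d\sigma$ is finite.

### 2.4 Current Values of the Sample Spreads

The measure $\mu^n_t$ couples $Z_t$ to a matrix formed from its own past. Its time averages follow from Proposition 2.3. Wealth depends on it quadratically, however, so we must also exclude rapid oscillation.

**Proposition 2.4.** *For $x>0$, each moment of $M_t(x)$ under $\mathbb P_A$ is bounded uniformly in $n$ and $t$, and*
$$
\mathbb E_A\int_0^\tau\big|M_{n\sigma}(x)-\bar M_\sigma(x)\big|\,d\sigma\to0 .
$$
*Consequently $(1+\lambda)^{-1}\mu^n_{n\sigma}\to(1+\lambda)^{-1}\mu_\sigma\,d\lambda$ weakly, in $d\sigma\otimes\mathbb P_A$-measure.*

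*Proof. Step 1: a variational formula.* For $\kappa\ge0$ and $k$ with $k'\in L^2[0,t]$, put $\|k\|_\kappa^2=\int_0^t(k'^2+\kappa k^2)\,ds$. Define
$$
M^\kappa_t=\min_{k(t)=1}\Big\{\|k\|_\kappa^2+\frac1{nx}\Big|\int_0^tk\,dZ\Big|^2\Big\}.
$$
Since $\int k\,dZ=Z_t-\int k'Z\,ds$, the ridge regression formula gives $M_t(x)=M^0_t\le M_t^\kappa$.

In an eigenbasis of $A$ we have $\int k\,dZ^i=\int(\mathcal T_{\delta_i}k)\,dB^i$, where
$$
\mathcal T_\delta k(s)=k(s)-\delta\int_s^te^{-\delta(v-s)}k(v)\,dv .
$$
Young's inequality on $L^2[0,t]$ gives
$$
\|\mathcal T_\delta\|\le2,\qquad\|\mathcal T_{\theta\delta}-\mathcal T_\delta\|\le2|\log\theta|. \tag{2.15}
$$
The test function $k(s)=e^{-(t-s)/\sqrt x}$ now bounds each moment of $M_t^\kappa$ uniformly in $n$ and $t$. It also gives $\mathbb EM_t(x)\le3/\sqrt x$.

*Step 2: the penalty has little effect.* Let $\Gamma$ be a continuous positive semi-definite kernel on $[0,T]$, and write $\Gamma[\alpha]=\iint\Gamma\,d\alpha\,d\alpha$. Then
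$$
\log\det(I+\Gamma)=\int_0^T\min_{h\in L^2[0,t]}\big\{\|h\|^2+\Gamma[\mathsf D_t-h\,ds]\big\}\,dt. \tag{2.16}
$$
Indeed, for a finite-rank kernel $\Gamma(s,v)=a_s^\top a_v$, the minimum equals $a_t^\top(I+\int_0^taa^\top)^{-1}a_t$. This is the derivative of $\log\det(I+\int_0^taa^\top)$. The general case follows by Mercer's uniform approximation.

Take $\Gamma_1(s,v)=Z_s^\top Z_v/(nx)$ and $\Gamma_2(s,v)=\kappa\min(s,v)$. With $h=k'$, the integrand in (2.16) is $M_t(x)$ for $\Gamma_1$, and it is $M^\kappa_t$ for $\Gamma_1+\Gamma_2$. Since $\det(I+\Gamma_1+\Gamma_2)\le\det(I+\Gamma_1)\det(I+\Gamma_2)$,
$$
0\le\int_0^\tau\big(M^\kappa_{n\sigma}-M_{n\sigma}(x)\big)d\sigma\le\frac1n\log\cosh(\sqrt\kappa\,T)\le\sqrt\kappa\,\tau. \tag{2.17}
$$

*Step 3: concentration.* Fix $\kappa>0$. Suppose two paths satisfy $|\int k\,d(Z-Z')|\le a\sqrt{nx}\,\|k\|_\kappa$ for all $k$. The triangle inequality gives $\sqrt{M_t^\kappa(Z')}\le(1+a)\sqrt{M_t^\kappa(Z)}$, and by symmetry
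$$
|\log M_t^\kappa(Z)-\log M_t^\kappa(Z')|\le2a. \tag{2.18}
$$
By (2.15), $\log M^\kappa_t$ is therefore a $4/\sqrt{\kappa nx}$-Lipschitz function of $B$ in the Cameron-Martin norm. Its variance is at most $K/n$. We compare with an independent copy, using the moment bounds and the inequality $|b-b'|\le(b+b')|\log b-\log b'|$. This gives
$$
\mathbb E\,|M_t^\kappa-\mathbb EM_t^\kappa|\le K/\sqrt n. \tag{2.19}
$$

*Step 4: equicontinuity.* Let $\theta\in[\frac12,1]$ and $t\le T$. The process $\theta^{-1/2}Z_{\theta s}$ solves (2.1) with matrix $\theta A$. Changing variables shows that its value of $M^\kappa_t$ is within a factor $\theta^{\pm1}$ of $M^\kappa_{\theta t}(Z)$.

Next let $Z'$ solve (2.1) with matrix $\theta A$ and the same $B$ as $Z$. Consider the operator $\mathcal Dk=\int_0^tk\,d(Z'-Z)$ on the Hilbert space with norm $\|\cdot\|_\kappa$. It has independent centred Gaussian rows. By (2.15), their covariance forms are at most $4(\log\theta)^2\int k^2$.

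The form $\int k^2$ has eigenvalues $(\kappa+\pi^2j^2/t^2)^{-1}$, $j\ge0$, so it has norm $1/\kappa$ and trace at most $Kn$. For each unit vector $v\in\mathbb R^n$ and each $b>0$, it follows that
$$
\mathbb P\big(\|\mathcal D^*v\|_\kappa>K|\log\theta|(\sqrt n+b)\big)\le e^{-b^2/2}.
$$
A $\frac12$-net of the sphere with at most $5^n$ points gives $\mathbb E\|\mathcal D\|^2\le Kn(\log\theta)^2$.

By (2.18) and the moment bounds, $|\mathbb EM^\kappa_{\theta t}-\mathbb EM^\kappa_t|\le K|\log\theta|$. Thus the functions $\psi_n(\sigma)=\mathbb EM^\kappa_{n\sigma}$ are bounded and equicontinuous on $[\tau_0,\tau]$ for every $\tau_0>0$.

*Step 5: identification.* We have $M_t(x)=\frac d{dt}\log\det(x+C_t)$. By Proposition 2.3 and (2.7), for each interval $I\subset[\tau_0,\tau]$,
$$
\int_I\mathbb E\big[M_{n\sigma}(x)-M_{n\sigma}(y)\big]d\sigma\to\int_I\big(\bar M_\sigma(x)-\bar M_\sigma(y)\big)d\sigma .
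$$
The terms in $y$ are uniformly $O(y^{-1/2})$. Hence $\int_I\mathbb EM_{n\sigma}(x)\,d\sigma\to\int_I\bar M_\sigma(x)\,d\sigma$.

Let $\psi$ be a uniform subsequential limit of $\psi_n$. Since $M^\kappa\ge M$ and $I$ is arbitrary, $\psi(\sigma)\ge\bar M_\sigma(x)$. By (2.17), $\int_{\tau_0}^\tau(\psi-\bar M)\,d\sigma\le\sqrt\kappa\,\tau$. Combining this with (2.17) and (2.19) gives
$$
\limsup_n\ \mathbb E\int_{\tau_0}^\tau|M_{n\sigma}(x)-\bar M_\sigma(x)|\,d\sigma\le2\sqrt\kappa\,\tau .
$$
We let $\kappa\to0$ and then $\tau_0\to0$. The last assertion follows because the functions $(1+\lambda)/(x+\lambda)$, with $x>0$ rational, span a dense subspace of $C[0,\infty]$. ∎

## 3 Optimisation and Growth Analysis

This section solves the trading problem. The upper bound produces the right side of (2.8), and the portfolio produces $\frac12\int\xi^2\mu\,d\lambda$. Identity (2.8) says that the two agree.

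### 3.1 Upper Bound for All Strategies

**Theorem 3.1.** *In the model (2.1), under Assumption 2.1,*
$$
\sup_{\boldsymbol\pi}\int\mathbb E_{OAO^\top}\Big[\Big(\frac{\log W_T}{n^2}-F(\tau)\Big)^+\Big]dO\to0 .
$$
*The supremum is over all strategies. They may depend on $A$ and $T$, but not on $O$.*

*Proof.* Let $\bar{\mathbb P}=\int\mathbb P_{OAO^\top}dO$ and $L=d\bar{\mathbb P}/d\mathbb P_0$. Under $\mathbb P_0$, wealth is a positive local martingale. Hence $\bar{\mathbb E}[W_T/L]\le1$, and so $\bar{\mathbb E}(\log W_T-\log L)^+\le1$.

Since $A\ge0$, formula (2.2) gives $\log L\le\frac T2\operatorname{tr}A+\Phi(C_T)$. Also $\Phi(0)=0$ and $\frac d{dt}\Phi(C_t)=-\frac n2\int e_t\,d\mu^n_t$. Therefore
$$
\frac{\log L}{n^2}\le X_n:=\frac12\int_0^\tau\Big(\frac1n\operatorname{tr}A-\int e_{n\sigma}\,d\mu^n_{n\sigma}\Big)d\sigma .
$$
The variable $X_n$ is bounded above and is invariant under rotations of $Z$. It is thus enough to prove that $(X_n-F(\tau))^+\to0$ in $\mathbb P_A$-probability.

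Realise all $n$ on one probability space. Any subsequence has a further subsequence along which the three weak limits in Propositions 2.3 and 2.4 hold at time $n\sigma$, for almost every $\sigma$ and almost every outcome. Fix such a $\sigma$ and such an outcome.

By Helly's theorem, any further subsequence of the monotone functions $e_{n\sigma}$ has a pointwise limit point $e$. Monotonicity gives $e_{n\sigma}(\lambda_n)\to e(\lambda)$ whenever $\lambda_n\to\lambda$ and $e$ is continuous at $\lambda$. The limiting measures have densities, so they do not charge the discontinuities of $e$.

It follows that $e\rho_\sigma=\eta_\sigma\rho_\sigma$ almost everywhere. Since $\rho_\sigma$ and $\mu_\sigma$ vanish on the same set, also $e\mu_\sigma=\eta_\sigma\mu_\sigma$. As $e_{n\sigma}\ge0$, we conclude that
$$
\liminf_n\int e_{n\sigma}\,d\mu^n_{n\sigma}\ge\int\eta_\sigma\mu_\sigma\,d\lambda .
$$
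Fatou's lemma in $\sigma$ and (2.8) now give $\limsup X_n\le F(\tau)$ almost surely along the subsequence. ∎

**Remark 3.1.** Li and Papanicolaou (2019) study power utility, mainly with exponent $\gamma<0$. For such $\gamma$, Jensen's inequality gives $\gamma^{-1}\log\mathbb EW_T^\gamma\le\mathbb E\log W_T$. Thus $n^2F(\tau)+o(n^2)$ also bounds the logarithm of the worst-case certainty equivalent. We do not claim that this bound is attained for $\gamma<0$.

### 3.2 Optimal Portfolio

Let $x_1,x_2,\dots$ enumerate the positive rationals, and put $f_j(\lambda)=1/(x_j+\lambda)$. For $c\in\mathbb R^R$, consider the position
$$
\boldsymbol\pi_t=-\sum_{j=1}^Rc_j\,(x_j+C_t)^{-1}Z_t. \tag{3.1}
$$
It trades each eigenvector $u_i$ of $C_t$ as a spread with speed $\sum_jc_jf_j(\lambda_i)$. Define the observable concave quadratic function
$$
\mathcal G_t(c)=\frac12\sum_jc_j\Big(\int f_j\,d\rho^n_t-M_t(x_j)^2\Big)-\frac12\int\Big(\sum_jc_jf_j\Big)^2d\mu^n_t .
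$$

*Rule $(R,N)$* divides time into blocks of length $n/N$ and uses (3.1) with $c$ constant on each block. On the first block $c=0$. On each later block, $c$ maximises the integral of $\mathcal G_t(c)$ over the preceding block, subject to $|c|\le R$. Ties are broken by least norm. The matrix $C_t$ is updated continuously.

The strategy $\boldsymbol\pi^*$ divides the initial wealth equally among the $n^2$ rules with $R,N\le n$, and never transfers money between them. Its wealth is denoted by $W^*$. It uses no knowledge of $A$, $\nu$, $\bar\delta$ or $T$.

**Theorem 3.2.** *In the model (2.1), for every $\tau$ and every sequence of matrices satisfying Assumption 2.1,*
$$
\mathbb E_A\Big|\frac{\log W^*_T}{n^2}-F(\tau)\Big|\to0 .
$$
*Consequently*
$$
\lim_{n\to\infty}\frac1{n^2}\,\sup_{\boldsymbol\pi}\,\inf_O\,\mathbb E_{OAO^\top}\log W_T=F(\tau).
$$

*Proof.* Itô's formula gives
$$
n\,dM_t(x)=2Z_t^\top(x+C_t)^{-1}dZ_t+\operatorname{tr}(x+C_t)^{-1}dt-nM_t(x)^2dt .
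$$
While $c$ is constant, the wealth of (3.1) therefore satisfies the pathwise identity
$$
d\log W_t=n\,\mathcal G_t(c)\,dt-\frac n2\sum_jc_j\,dM_t(x_j). \tag{3.2}
$$

Fix $R$ and $N$. The number of blocks does not depend on $n$, so the last term of (3.2) contributes $O(n)$ in $L^1$. By Propositions 2.3 and 2.4, including the moment bounds, the coefficients of $\mathcal G_{n\sigma}$ converge in $L^1(d\sigma\otimes\mathbb P_A)$. By (2.9), the limiting function is
$$
\bar{\mathcal G}_\sigma(c)=g(\sigma)-\frac12\int\Big(\xi_\sigma-\sum_jc_jf_j\Big)^2\mu_\sigma\,d\lambda. \tag{3.3}
$$
Its coefficients are bounded and continuous in $\sigma>0$. It is strictly concave, because the $f_j$ are linearly independent rational functions and $\mu_\sigma$ is a non-zero density.

The vector chosen on each block thus converges in probability to the maximiser for the limiting problem. Denote the resulting deterministic step function by $c^N_\sigma$. By (3.2),
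$$
n^{-2}\log W_T^{R,N}\to F_{R,N}:=\int_0^\tau\bar{\mathcal G}_\sigma(c^N_\sigma)\,d\sigma\qquad\text{in }L^1 .
$$
By continuity in $\sigma$ and bounded convergence,
$$
\lim_{N\to\infty}F_{R,N}=\int_0^\tau\max_{c\in\mathbb R^R,\,|c|\le R}\bar{\mathcal G}_\sigma(c)\,d\sigma .
$$

The $f_j$ span a dense subspace of $L^2(\mu_\sigma\,d\lambda)$. Indeed, if $h$ is orthogonal to all of them, then the Stieltjes transform of $h\mu_\sigma$ vanishes at every $-x_j$, and hence vanishes identically. By (3.3), the maximum above increases to $g(\sigma)$ as $R\to\infty$. So $\sup_{R,N}F_{R,N}\ge F(\tau)$.

For $n\ge\max(R,N)$ we have $\log W_T^*\ge\log W^{R,N}_T-2\log n$. It follows that $\mathbb E_A(n^{-2}\log W^*_T-F(\tau))^-\to0$.

The variable $W_T^*$ is invariant under rotations of $Z$, so it has the same law under every $\mathbb P_{OAO^\top}$. Theorem 3.1 therefore controls the positive part. The minimax statement follows from this invariance and Theorem 3.1. ∎

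**Remark 3.2.** If $\nu=\mathsf D_\delta$ with $\delta>0$, then (2.6) with $k=1$ gives $\xi=\delta$ on $\{q>0\}$ and $\int\mu\,d\lambda=1/(2\delta)$. Hence $g=\delta/4$, the rate of the informed trader. This is as expected, since the eigenvectors do not matter when all speeds are equal.

### 3.3 Learning Time

We now evaluate the growth rate when spreads are rare.

**Proposition 3.1.** *Let $g_\varepsilon$ be the growth rate for $\nu=(1-\varepsilon)\mathsf D_0+\varepsilon\mathsf D_\delta$, where $\delta>0$. For each $\tau>0$,*
$$
\lim_{\varepsilon\to0}\frac{g_\varepsilon(\tau)}{\varepsilon\delta/4}=\begin{cases}0,&\delta\tau\le4,\\[4pt]\Big(\dfrac{\delta\tau-4}{\delta\tau-2}\Big)^2,&\delta\tau>4.\end{cases}
$$

*Proof.* The substitution $(\zeta,\lambda,\tau)\mapsto(\zeta/\delta,\,\delta^2\lambda,\,\delta\tau)$ reduces the claim to $\delta=1$. By Proposition 2.3, $\beta_\varepsilon=\varepsilon^{-1}\eta\rho\,d\lambda$ is a probability measure with mean at most $\tau/2$. We first find its limit.

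For $z\in\mathbb C^+$, the equation
$$
\frac\tau{2\zeta}-\frac{1-\varepsilon}{\zeta^2}+\frac\varepsilon{1-\zeta^2}=z
$$
has exactly two roots in $\mathbb C^+$, as one sees by letting $z\to i\infty$. Call their squares $w_0$ and $w_1$. Approximating the atom at zero by a positive atom shows that (2.6) still holds. By (2.14), the Stieltjes transform of $\beta_\varepsilon$ is $(1-w_0)(w_1-1)/\varepsilon$.

Put $\lambda_*=\tau/2-1$. As $\varepsilon\to0$, the implicit function theorem gives a root with $w_1=1+\varepsilon/(\lambda_*-z)+o(\varepsilon)$. The other root satisfies
$$
w_0\to S(z)=\Big(\tau/4+\sqrt{\tau^2/16-z}\Big)^{-2}.
$$
This is the Stieltjes transform of the density $\rho^0$ for $\nu=\mathsf D_0$, which is supported on $[\tau^2/16,\infty)$. Note that $\tau^2/16-\lambda_*=(\tau/4-1)^2\ge0$.

The limiting transform is $(1-S(z))/(\lambda_*-z)$, so weakly
$$
\beta_\varepsilon\to\beta_0=\big(1-S(\lambda_*)\big)\mathsf D_{\lambda_*}+\frac{\rho^0(\lambda)}{\lambda-\lambda_*}\,d\lambda .
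$$
The atom has mass $0$ if $\tau\le4$, and mass $1-4/(\tau-2)^2$ if $\tau>4$. The mean of $\beta_0$ is $1+\lambda_*=\tau/2$. By lower semicontinuity and the upper bound on the means, $\int\lambda\,d\beta_\varepsilon\to\tau/2$.

On $\{q>0\}$ put $\chi=\varepsilon/|1-\zeta^2|^2$. Then (2.3) reads
$$
\frac\tau{4p|\zeta|^2}=\frac{1-\varepsilon}{|\zeta|^4}+\chi,\qquad\lambda=\frac\tau{4p}+\chi. \tag{3.4}
$$
Since $\mu=\rho/(2p)$, identity (2.8) gives
$$
\frac{g_\varepsilon}\varepsilon=\frac12-\int\frac{d\beta_\varepsilon}{4p}=\frac1\tau\int\chi\,d\beta_\varepsilon+o(1).
$$
The function $\chi$ is uniformly bounded. This is clear when $|1-\zeta^2|\ge\frac12$, and otherwise it follows from the first identity in (3.4).

Let $\lambda_\varepsilon\to\lambda>0$ with $q(\lambda_\varepsilon)>0$. By (2.5), we may pass to a subsequence along which $\zeta\to\zeta_0$, and then $\operatorname{Re}\zeta_0\ge\tau/(4\lambda)$. There are two cases.

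- If $\zeta_0=1$, then $\chi\to\tau/4-1$ by (3.4). Moreover $\varepsilon/|1-\zeta^2|=\sqrt{\varepsilon\chi}\to0$, so $\lambda=\lambda_*$.
- If $\zeta_0\ne1$, then $\chi\to0$, and (3.4) gives $\operatorname{Re}\zeta_0=\tau/(4\lambda)$ and $|\zeta_0|^2=1/\lambda$. Hence $\lambda\ge\tau^2/16$.

Thus $\chi\to0$ if $\lambda\ne\lambda_*$, while $\chi\to\tau/4-1$ if $\lambda=\lambda_*$ and $\tau>4$. By Skorokhod's representation and bounded convergence,
$$
\frac{g_\varepsilon}\varepsilon\to\frac{\tau-4}{4\tau}\,\beta_0(\{\lambda_*\}),
$$
which is the stated value. ∎

**Remark 3.3.** The data of Li and Papanicolaou (2019) have 375 stocks, six factors and reversion times of roughly seven trading days. For these figures $4n/\delta$ is about 41 years, whereas their training windows are about one year long. This reading of an iterated limit is only indicative. It does not conflict with their backtests, because their model specifies where the spreads are to be found. It suggests that such prior structure is essential at practical horizons when spreads are rare.

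## 4 Conclusion

In this article, we have computed the minimax log-wealth of market-neutral statistical arbitrage, at order $n^2$, when the symmetric mean-reversion matrix is unknown and the horizon is proportional to the dimension. The value follows from one scalar equation for every limiting distribution of bounded non-negative speeds. It is attained by trading the eigenportfolios of the level covariance matrix with speeds fitted to the observed path. When spreads of speed $\delta$ are rare, a non-vanishing share of their growth becomes available only after time $4n/\delta$. Non-symmetric matrices, unknown equilibrium levels, discrete observation and transaction costs lie outside our analysis.
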